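\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\Var{\mathbf{Var}}
\def\Cov{\mathbf{Cov}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cX{{\cal X}}
\def\cc{{\bf c}}
\def\va{\varepsilon}

\title{\bf Concentration without Regeneration for Additive Functionals of Stationary Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate additive functionals of an arbitrary stationary Markov chain by excursions from sets
of stationary measure at least $1/4$. No irreducibility, minorization, reversibility or spectral
gap is assumed, and the functions may be unbounded. For every $p\ge2$ we obtain a bound on the
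$p$-th moment which extends Lata{\l}a's formula for i.i.d.\ sums. If the stationary law has no
atom of mass above $3/4$, the bound is attained up to a universal constant in the worst case over
functions with a given envelope and over divisions of the sample into independent runs. We also
give a necessary and sufficient condition for the Gaussian plus Weibull tail inequality to hold,
along a single run, for all functions with a given envelope. Under this condition we prove a
Bernstein type inequality whose subgaussian coefficient is a universal multiple of the asymptotic
variance.
\\
AMS 2020 subject classifications: Primary 60E15, 60J05, secondary 60F10, 65C05\\
Keywords: Markov chains, moment inequalities, exponential inequalities, hitting times
\end{abstract}

\section{Introduction}\label{s:intro}

Our subject is the size of the sums
$$
S_n(f)=f(X_0)+\ldots+f(X_{n-1})
$$
along a Markov chain $(X_i)_{i\ge0}$. Their tails and moments measure the error of Markov Chain
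Monte Carlo estimators, and the functions of interest there are often unbounded.

The standard tool for unbounded $f$ is regeneration. A minorization condition on a small set
allows one to cut the trajectory into independent or one-dependent pieces. In this way Adamczak
and Bednorz \cite{AB}, building on \cite{Ad}, proved that if the sums over the pieces have finite
exponential Orlicz norm $\psi_\alpha$, $0<\alpha\le1$, then $S_n(f)$ satisfies a Bernstein type
inequality with an additional term $\exp(-(t/b)^\alpha)$. Other methods start from a spectral gap
\cite{Lez,Pa,HL}, from geometric ergodicity and the Poisson equation \cite{DMNSS}, or from mixing
rates \cite{MPR,Rio}. All of these are sufficient conditions, of rather different kinds. For
instance, a geometrically ergodic chain may have no spectral gap \cite{KM}, and a chain with a
spectral gap may have no small set.

It is natural to ask which chains satisfy such inequalities, and what the constants really depend
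on. We show that the answer is given by excursions, as the regeneration method suggests, but that
the small set should be replaced by the family of all sets of large measure. The resulting pieces
are not independent, and it turns out that they need not be. Our model is the following two-sided
estimate \cite[Corollary 2]{La}. Throughout, $C$ denotes a universal constant and $C_\alpha$ a
constant depending only on $\alpha$. Their values may change between occurrences, and $\simeq$
means equality up to universal factors.

\medskip
\noindent{\bf Lata{\l}a's formula.} {\it If $\xi_1,\ldots,\xi_k$ are i.i.d.\ symmetric random
variables and $p\ge2$, then
\begin{equation}\label{eq:Latala}
\|\xi_1+\ldots+\xi_k\|_p\simeq
\sup\Big\{\frac ps\Big(\frac kp\Big)^{1/s}\|\xi_1\|_s:\ \max(2,p/k)\le s\le p\Big\}.
\end{equation}}

Let $P$ be a Markov kernel on a measurable space $(\cX,\cB)$ with an invariant probability measure
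$\pi$. Nothing else is assumed about $P$. The symbols $\P,\E$ and all norms refer to the chain
started from $\pi$, unless another initial law is shown in the subscript. We write
$\bar f=f-\pi f$ and $S_n^*(f)=\max_{k\le n}|S_k(f)|$. We fix a measurable envelope $F$,
normalized so that
\begin{equation}\label{eq:F}
F\ge1,\qquad \pi F\le2 .
\end{equation}
Every integrable $g\neq0$ is covered after scaling, by the choice $F=1+|g|/\pi|g|$. Put
$$
\cA=\{A\in\cB:\pi(A)\ge1/4\},\qquad \tau_A=\inf\{i\ge1:X_i\in A\},\qquad
\Sigma_A=\sum_{i=0}^{\tau_A-1}F(X_i).
$$
Cut $\{0,\ldots,n-1\}$ immediately before every time at which the chain is in $A$. The resulting
intervals will be called blocks, and their collection is denoted by ${\cal I}_A(n)$. Define
$$
J_s(n)=\sup_{A\in\cA}\Big(\E\sum_{I\in{\cal I}_A(n)}\Big(\sum_{i\in I}F(X_i)\Big)^s\Big)^{1/s},
\qquad
\Lambda_p(n)=\sup\Big\{\frac ps\,J_s\big(\lfloor ns/p\rfloor\big):\ \max(2,p/n)\le s\le p\Big\}.
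$$
For $F\equiv1$ one simply has
$J_s(n)\simeq(n\sup_{A\in\cA}\E(\tau_A\wedge n)^{s-1})^{1/s}$, see Lemma \ref{le:blocks}.

A budget of $n$ steps may be spent on one run of the chain or on several independent runs. The
corresponding worst case errors are
$$
R_p(n)=\sup_{|f|\le F}\|S_n^*(\bar f)\|_p,\qquad
M_p(n)=\sup_{|f|\le F}\ \max_{k\ell\le n}\Big\|\sum_{j=1}^kS_\ell^{(j)}(\bar f)\Big\|_p,
$$
where the $S_\ell^{(j)}$ come from independent stationary copies of the chain. Our first result
is a counterpart of \eqref{eq:Latala}.

\begin{theo}\label{thm:A}
For every stationary Markov chain, every $F$ satisfying \eqref{eq:F}, and all $p\ge2$, $n\ge1$,
$$
R_p(n)\le C\Lambda_p(n)\qquad\mbox{and}\qquad M_p(n)\le C\Lambda_p(n).
$$
If there is a set $D$ with $1/4\le\pi(D)\le3/4$, then
$$
M_p(n)\simeq\Lambda_p(n).
$$
\end{theo}

The second result characterizes exponential inequalities along a single run. Recall that
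$\|Y\|_{\psi_\alpha}=\inf\{c>0:\E\exp(|Y/c|^\alpha)\le2\}$.

\begin{theo}\label{thm:B}
Consider a stationary Markov chain, a function $F$ satisfying \eqref{eq:F}, and $\alpha\in(0,1]$.
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $\|\Sigma_A\|_{\psi_\alpha}<\infty$ for every set $A$ with $\pi(A)>0$.
\item[(ii)] For every $f$ with $|f|\le F$ and every $\va>0$,
$\limsup_{n\to\infty}n^{-\alpha}\log\P(|S_n(\bar f)|\ge\va n)<0$.
\item[(iii)] $\cc:=\sup_{A\in\cA}\|\Sigma_A\|_{\psi_\alpha}<\infty$.
\item[(iv)] There are $a,b\in(0,\infty)$ such that for all $|f|\le F$, $n\ge1$ and $t>0$,
\begin{equation}\label{eq:GW}
\P(S_n^*(\bar f)\ge t)\le e^2\exp\Big(-\min\Big\{\frac{t^2}{an},\Big(\frac tb\Big)^\alpha\Big\}\Big).
\end{equation}
\end{enumerate}
If they hold, one may take $a=C_\alpha\cc\|F\|_2$ and $b=C_\alpha\cc$, while every admissible pair
satisfies $\cc\le C_\alpha(1+a+b)$. Moreover, for $|f|\le F$ the limit
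$\sigma^2(f)=\lim_nn^{-1}\Var S_n(f)$ then exists, and for all $n\ge1$ and $t>0$,
\begin{equation}\label{eq:Bern}
\P(S_n^*(\bar f)\ge t)\le e^2\exp\Big(-\min\Big\{\frac{t^2}{Cn\sigma^2(f)},\
\frac{t}{C_\alpha\cc\log^{1/\alpha}(en)},\ \Big(\frac t{C_\alpha\cc}\Big)^\alpha\Big\}\Big).
\end{equation}
\end{theo}

\paragraph{Remarks}
We now discuss the scope of these statements and their relation to earlier work.

1. Independent runs cannot be dropped from the lower bound in Theorem \ref{thm:A}. For the
rotation $x\mapsto x+1$ of $\mathbb Z/L\mathbb Z$ and $F\equiv1$ we have $R_p(n)\le2L$, whereas
$\Lambda_2(n)\simeq\sqrt{nL}$ for $n\ge L$. What the theorem says about a single run is that
$\Lambda_p(n)$ is the best bound which survives independent repetition. Familiar inequalities do
survive it, and so they can be characterized for a single run. Corollary \ref{co:MZ} does this for
the bound $R_p(n)=O(\sqrt n)$.

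2. Inequality \eqref{eq:Bern} has the form of Theorem 1 in \cite{AB}, with the same power of the
logarithm. That theorem concerns strongly aperiodic, geometrically ergodic chains. Lema\'nczyk
\cite{Le} removed strong aperiodicity, at the price of a universal factor in front of
$\sigma^2$. Our hypothesis follows from the drift and minorization conditions of \cite{AB}
(Example 1 below), but it also holds for chains which are not irreducible (Example 2). Some
features of \cite{AB} are not recovered here. There the constant in front of $n\sigma^2$ is
arbitrarily close to $2$, the other constants are explicit, and there is a version of Talagrand's
inequality for empirical processes. We prove none of this. Nonstationary initial laws are treated
in Proposition \ref{pr:start}.

3. The closest converse results that we know of are the following. Dedecker and Gou\"ezel
\cite{DG} proved that an irreducible aperiodic chain satisfies the bounded differences inequality
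if and only if it is geometrically ergodic. For such chains their argument gives the qualitative
content of the case $F\equiv1$, $\alpha=1$ of the equivalence in Theorem \ref{thm:B}. Chatterjee
\cite{Ch} showed that the second smallest singular value of $I-P$ determines the time after which
the ergodic averages of a finite chain are accurate in $L^2$, uniformly over the unit ball of
$L^2(\pi)$. Theorem \ref{thm:A} applies to all moments $p\ge2$ and all envelopes, and the chain
may converge at any rate.

4. Conditions (i) and (ii) of Theorem \ref{thm:B} involve no uniformity, and (ii) concerns only
deviations of order $n$. That they imply a uniform subgaussian bound on the scale $\sqrt n$ is a
consequence of the Markov property. For general stationary sequences and $\alpha<1$, Merlev\`ede,
Peligrad and Rio \cite{MPR} derive an inequality close to \eqref{eq:GW} from assumptions on the
strong mixing coefficients and on the marginal tails.

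5. Hitting times of large sets are known to determine mixing times of finite reversible chains,
by the work of Aldous \cite{Al}, Oliveira \cite{Ol}, and Peres and Sousi \cite{PS}. There the
starting point is the worst one, while here it is drawn from $\pi$. See also \cite{CGZ} for the
link between hitting times and Poincar\'e inequalities. Our proofs borrow the stopping arguments
of Ottaviani and Hoffmann-J{\o}rgensen \cite{HJ}, the resolvent decomposition of Kipnis and
Varadhan \cite{KV}, and the device of intersecting almost invariant sets, familiar from ergodic
theory \cite{JS}. What replaces regeneration is a choice of the stopping set adapted to the
quantity being estimated. We stop the chain on a level set of the conditional expectation of that
quantity, and the only thing we need to know about this set is that its measure is large.

\paragraph{}
Section \ref{s:exc} collects elementary properties of excursions. Section \ref{s:cond} gives
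criteria for their integrability and two examples. The main tool, an inequality of
Hoffmann-J{\o}rgensen type, is proved in Section \ref{s:tool}. Section \ref{s:main} contains a
two-sided estimate of the variance, followed by the proofs of Theorems \ref{thm:A} and
\ref{thm:B}.

\section{Excursions from large sets}\label{s:exc}

\subsection{Notation and preliminaries}

We write $\theta_i$ for the shift of the trajectory by $i$ steps. Relations between functions on
$\cX$ are understood $\pi$-almost everywhere. This causes no difficulty, since from $\pi$-almost
every point the chain almost surely avoids any given null set. We use freely the standard facts
that $\|Y\|_q\le C_\alpha q^{1/\alpha}\|Y\|_{\psi_\alpha}$ for $q\ge1$, and that the bound
$\P(|Y|>cu^{1/\alpha})\le Ce^{-u}$ for all $u\ge2$ implies $\|Y\|_{\psi_\alpha}\le C_\alpha c$.

For $\varphi\ge0$ and an interval $I$ put $\xi_\varphi(I)=\sum_{i\in I}\varphi(X_i)$. Also let
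$\Sigma_{A,n}=\sum_{i<\tau_A\wedge n}F(X_i)$.

\begin{lema}\label{le:blocks}
Let $s\ge2$. The function $J_s$ is nondecreasing, and for all positive integers $q,n$,
\begin{equation}\label{eq:Jscale}
q^{1/s}J_s(n)\le J_s(qn)\le qJ_s(n).
\end{equation}
For $A\in\cA$ and $\varphi\ge0$,
\begin{align}
\E\sum_{I\in{\cal I}_A(n)}\xi_\varphi(I)^s
&\le sn\,\E\,\varphi(X_0)\Big(\sum_{i<\tau_A\wedge n}\varphi(X_i)\Big)^{s-1},\label{eq:Jup}\\
n\,\E F(X_0)\Sigma_{A,n}^{s-1}&\le2^sJ_s(n)^s.\label{eq:Jlow}
\end{align}
\end{lema}

\begin{proof}
Monotonicity is clear. Divide $\{0,\ldots,qn-1\}$ into $q$ windows $W$ of length $n$. The vector
$(\xi_F(I))_{I\in{\cal I}_A(qn)}$ is the sum of the $q$ nonnegative vectors $(\xi_F(I\cap W))_I$,
whose $\ell^s$ norms have the same distribution. Superadditivity of $x\mapsto x^s$ and
Minkowski's inequality give \eqref{eq:Jscale}.

If $a_1,\ldots,a_m\ge0$ and $t_i=a_i+\ldots+a_m$, $t_{m+1}=0$, then
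$t_1^s=\sum_i(t_i^s-t_{i+1}^s)\le s\sum_ia_it_i^{s-1}$. Applying this to every block and using
stationarity we get \eqref{eq:Jup}. Finally,
$\sum_{i<n}F(X_i)(\Sigma_{A,n}\circ\theta_i)^{s-1}\le\sum_{I\in{\cal I}_A(2n)}\xi_F(I)^s$, so
\eqref{eq:Jlow} follows from \eqref{eq:Jscale}.
\end{proof}

\subsection{Geometric horizon}

For $r>0$ let $N=N_r$ be independent of the chain, with $\P(N>i)=e^{-i/r}$ for $i=0,1,\ldots$
The reason for stopping at $N$ is the following restart property. If $\rho$ is a stopping time of
the chain, then conditionally on $X_0,\ldots,X_\rho$ and on the event $\{\rho<N\}$, the pair
$((X_{\rho+i})_{i\ge0},N-\rho)$ has the law of $((X_i)_{i\ge0},N)$ under $\P_{X_\rho}$.

We may take $N=\lceil r{\cal E}\rceil$ with ${\cal E}$ standard exponential. Then
$\lceil N/\ell\rceil\le1+r{\cal E}/\ell$ for every positive integer $\ell$, and
$\|{\cal E}\|_s\le s$ for $s\ge1$. Consequently, for any functionals $U(m)$ of the chain,
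\begin{equation}\label{eq:geom}
\|U(m)\|_s\le\lceil m/\ell\rceil K\ \mbox{ for all }m
\qquad\Longrightarrow\qquad\|U(N_r)\|_s\le(1+rs/\ell)K.
\end{equation}

\section{Conditions for integrability of excursions}\label{s:cond}

The supremum over $\cA$ can be controlled by the usual tools. The results of this section are not
needed in the proofs of the theorems. We begin with a reduction to a single set, whose excursions
may be estimated by drift conditions as in \cite{AB,MT}.

\begin{prop}\label{pr:drift}
Let $\alpha\in(0,1]$ and $H\in\cB$. Suppose that $\|\Sigma_H\|_{\psi_\alpha}\le c_0$ under $\P$
and under every $\P_x$, $x\in H$. Suppose also that for some integer $m\ge1$ and some
$\delta>0$ we have $\P_x(\tau_A\le m)\ge\delta$ for all $x\in H$ and $A\in\cA$. Then
$\cc\le C_\alpha c_0(m/\delta)^{1/\alpha}$.
\end{prop}

\begin{proof}
Let $T_1<T_2<\ldots$ be the positive times of visits to $H$. Since $T_{j+m}\ge T_j+m$, the strong
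Markov property gives $\P(\tau_A>T_{1+mk})\le(1-\delta)^k$. Together with subadditivity of
$x\mapsto x^\alpha$, it also shows that $U=\sum_{i<T_{1+mk}}F(X_i)$ satisfies
$\E\exp((U/c_0)^\alpha)\le2^{1+mk}$. Taking $k=\lfloor u/m\rfloor$ we obtain
$\P(\Sigma_A>c_0(2u)^{1/\alpha})\le e^{1-\delta u/m}+2e^{-u}$ for all $u>0$.
\end{proof}

The next criterion is a weak Poincar\'e inequality. Such inequalities are available for a number
of MCMC algorithms, see \cite{ALPW}. The case $\eta=0$ is a spectral gap.

\begin{prop}\label{pr:poinc}
Suppose that for some $r\ge1$, $\eta\ge0$ and all measurable $h:\cX\to[0,1]$,
$$
\Var_\pi h\le r(\|h\|_2^2-\|Ph\|_2^2)+\eta.
$$
Then $\P(\tau_A>n)^2\le e^{-(n-1)/(4r)}+4\eta$ for all $A\in\cA$ and $n\ge1$.
\end{prop}

\begin{proof}
Let $h_0=1_{A^c}$ and $h_{j+1}=1_{A^c}Ph_j$, so that $\P(\tau_A>n)=\pi h_{n-1}$. Since $h_j$
vanishes on $A$, the Cauchy--Schwarz inequality gives $\Var_\pi h_j\ge\|h_j\|_2^2/4$. Hence
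$\|h_{j+1}\|_2^2\le\|Ph_j\|_2^2\le(1-\frac1{4r})\|h_j\|_2^2+\eta/r$, and we iterate.
\end{proof}

Bounds on hitting times can be combined with bounds on the envelope. The rule for the exponents
is the same as in \cite{AB,MPR}.

\begin{prop}\label{pr:product}
If $\beta,\gamma>0$ and $1/\alpha=1/\beta+1/\gamma$, then
$\|\Sigma_A\|_{\psi_\alpha}\le C_{\beta,\gamma}\|\tau_A\|_{\psi_\beta}\|F\|_{\psi_\gamma}$.
\end{prop}

\begin{proof}
Note that $\|\tau_A\|_{\psi_\beta}\ge1$. For $u\ge2$ let
$n=\lceil\|\tau_A\|_{\psi_\beta}u^{1/\beta}\rceil$. Then $\P(\tau_A>n)\le2e^{-u}$, and
$\P(S_n(F)>en\|F\|_u)\le e^{-u}$ by the inequalities of Markov and Minkowski. Outside these two
events, $\Sigma_A\le en\|F\|_u\le C_\gamma\|\tau_A\|_{\psi_\beta}\|F\|_{\psi_\gamma}u^{1/\alpha}$.
\end{proof}

\paragraph{Example 1. Drift and minorization}
Consider an aperiodic positive Harris chain. Assume that $P^m(x,\cdot)\ge\delta\nu$ for $x\in H$,
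and that $PV\le(1-\lambda)V+b1_H$ with $\lambda>0$ and a function $V\ge1$ bounded on $H$. Then
$\pi V<\infty$, and $\tau_H$ has an exponential moment from $\pi$ and uniformly from $H$
\cite[Chapters 14 and 15]{MT}. Since $\nu P^j\to\pi$ in total variation, there is $j$ such that
$P^{m+j}(x,A)\ge\delta/8$ for all $x\in H$ and $A\in\cA$. Proposition \ref{pr:drift} with
$F\equiv1$ shows that $\sup_{A\in\cA}\|\tau_A\|_{\psi_1}<\infty$. If $|g|\le\kappa(\log V)^s$,
$s>0$, then $F=1+|g|/\pi|g|$ has finite $\psi_{1/s}$ norm. By Proposition \ref{pr:product},
Theorem \ref{thm:B} applies with $\alpha=1/(s+1)$, which is the exponent found in \cite{AB}.

\paragraph{Example 2. An infinite dimensional chain}
Let $\pi$ be the standard Gaussian product measure on $\R^\N$, let $0<\varrho<1$, and put
$X_{i+1}=\varrho X_i+\sqrt{1-\varrho^2}\,\zeta_{i+1}$ with $\zeta_i$ independent of law $\pi$.
By the law of large numbers applied to the coordinates, $P^m(x,\cdot)$ is singular with respect
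to $\pi$ for all $m$ and almost all $x$. Thus the chain is not irreducible and cannot be split.
Proposition \ref{pr:poinc} applies with $r=(1-\varrho^2)^{-1}$ and $\eta=0$. Therefore, if
$\|F\|_{\psi_\gamma}<\infty$, then \eqref{eq:Bern} holds with $\alpha=\gamma/(1+\gamma)$ and
$\cc\le C_\gamma\|F\|_{\psi_\gamma}/(1-\varrho)$.

\section{The main tool. An inequality of Hoffmann-J{\o}rgensen type}\label{s:tool}

In this section $f$ is a measurable function with values in a separable Banach space, whose norm
is denoted by $|\cdot|$. It need not be centered, and we write $S_k=S_k(f)$. The largest
oscillation within a block is
$$
O_A(n)=\max\{|S_j-S_i|:\ 0\le i<j\le n,\ X_{i+1},\ldots,X_{j-1}\notin A\}.
$$
Fix $\delta\in(0,1/2]$ and put
$$
K_s(n)=\sup_{\pi(A)\ge1-\delta}\|O_A(n)\|_s,\qquad \Delta(n)=\max_{0\le k\le n}\E|S_k|.
$$

\begin{theo}\label{thm:HJ}
For every stationary Markov chain and all $p\ge2$, $n\ge1$,
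$$
\|S_n^*\|_p\le C\delta^{-4}\Big(p\,\Delta(\lfloor n/p\rfloor)
+\sup_{\max(2,p/n)\le s\le p}\frac ps\,K_s(\lfloor ns/p\rfloor)\Big).
$$
\end{theo}

\begin{proof}
Denote the expression in brackets by $\Gamma$. We may assume that it is finite, and then
$\|f\|_p\le K_p(n)<\infty$. Put
$$
s_0=\max(2,p/n),\quad r=n/p,\quad N=N_r,\quad Y=S_N^*,\quad Z=\delta^{-1/p}\|Y\|_p.
$$
We have $\|Y\|_p\le\|N\|_p\|f\|_p<\infty$. Since $\P(N\ge n)\ge e^{-p}$, also
$\|S_n^*\|_p\le eZ$. We may thus assume that $Z>0$, and it suffices to show that
$\va:=3\Gamma/Z$ is at least $\delta^4/C$. In doing so we may suppose that $\va\le\delta/12$.

For $s\ge s_0$ we have $rs\ge1$, so $\lfloor rs\rfloor\ge rs/2$. The oscillation $O_A$ is
subadditive over consecutive windows. Hence \eqref{eq:geom} gives
\begin{equation}\label{eq:O}
\|O_A(N)\|_s\le3K_s(\lfloor rs\rfloor)\le\va sZ/p
\qquad\mbox{for }s_0\le s\le p,\ \pi(A)\ge1-\delta.
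\end{equation}
Let $b=\E|S_N|$. If $r\ge1$, then $b\le3\Delta(\lfloor r\rfloor)$ by \eqref{eq:geom}. If $r<1$,
then $b\le2\pi|f|\le2K_{s_0}(\lfloor rs_0\rfloor)$. In both cases
\begin{equation}\label{eq:b}
b\le\va s_0Z/p.
\end{equation}

Set $t=\delta Z/(4p)$. We will use the stopping times
$$
T=\inf\{k\ge1:|S_k|>t\},\qquad\rho=\inf\{k\ge T:X_k\in A\}
$$
for two different sets $A$ of measure at least $1-\delta$.

\smallskip\noindent{\it Step 1.} We claim that
\begin{equation}\label{eq:Ott}
\P(Y>t)\le32\,\va s_0/\delta^2.
\end{equation}
If $t<6b/\delta$, the right-hand side exceeds $1$ by \eqref{eq:b}. Otherwise take
$A=\{x:\E_x|S_N|\le b/\delta\}$. Then $\pi(A)\ge1-\delta$, and $\P_x(|S_N|>t/3)\le1/2$ for
$x\in A$. The event ${\cal G}=\{T\le N,\ |S_{\rho\wedge N}|>2t/3\}$ contains
$\{Y>t,\ O_A(N)\le t/3\}$. On ${\cal G}\cap\{\rho\ge N\}$ we have $|S_N|>t/3$. On
${\cal G}\cap\{\rho<N\}$ the same holds with conditional probability at least $1/2$, by the
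restart property. Therefore
$$
\P(Y>t)\le\P(O_A(N)>t/3)+2\P(|S_N|>t/3)\le\frac{3\E O_A(N)+6b}{t}\le\frac{36\,\va s_0}{\delta},
$$
by \eqref{eq:O} and \eqref{eq:b}. Since $\delta\le1/2$, this proves \eqref{eq:Ott}.

\smallskip\noindent{\it Step 2.} From now on $A=\{x:\E_xY^p\le Z^p\}$. By the definition of $Z$
and Markov's inequality, $\pi(A)\ge1-\delta$. Write $O=O_A(N)$ and $\eta=pO/Z$, so that
$\|\eta\|_s\le\va s$ for $s_0\le s\le p$.

Since $|S_k|\le t$ for $k<T$ and $X_T,\ldots,X_{\rho-1}\notin A$, we have
$S^*_{\rho\wedge N}\le t+O$. On $\{\rho<N\}$,
$$
Y\le S_\rho^*+\max_{\rho\le k\le N}|S_k-S_\rho|,
$$
and by the restart property the last term has conditional $L^p$ norm at most $Z$. The conditional
Minkowski inequality gives
$$
\E Y^p\le\E(t+O)^p+\E(t+O+Z)^p1_{\{\rho<N\}}.
$$
Divide by $Z^p$. As $\|t+O\|_p/Z\le\delta/8+\va\le\delta/4$ and $(1+t/Z)^p\le2$, we obtain
\begin{equation}\label{eq:self}
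\delta\le\frac\delta4+2e^{s_0/4}\P(\rho<N)+2\E(1+\eta/p)^p1_{\{\eta>s_0/4\}}.
\end{equation}

\smallskip\noindent{\it Step 3.} If $\rho<N$, then $Y>t$ and $N>1$. We have
$\P(N>1)=e^{-p/n}\le e^{2-s_0}$. Taking the geometric mean of this bound and \eqref{eq:Ott},
$$
e^{s_0/4}\P(\rho<N)\le e^{1-s_0/4}\sqrt{32\va s_0}/\delta\le C\sqrt\va/\delta.
$$
For $s_0/4\le u\le p$, Markov's inequality with the exponent $s=\min(4u,p)\in[s_0,p]$ gives
$\P(\eta>u)\le(4\va)^s\le(4\va)^u$. We bound $(1+\eta/p)^p$ by $e^\eta$ if $\eta\le p$, and by
$(2\eta/p)^p$ otherwise. Since $4e\va\le1/2$ and $s_0/4\ge1/2$,
$$
\E(1+\eta/p)^p1_{\{\eta>s_0/4\}}\le e\sum_{j\ge0}(4e\va)^{s_0/4+j}+(2\va)^p\le C\sqrt\va.
$$
Thus \eqref{eq:self} yields $\delta\le C\sqrt\va/\delta$, that is, $\va\ge\delta^4/C$.
\end{proof}

\section{Moments and tails of additive functionals}\label{s:main}

\subsection{The variance}\label{ss:var}

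From now on functions are real valued. We start with the case $p=2$. Put
$$
v(n)=\max_{\ell\le n}\ \sup_{|f|\le F}\frac{\Var S_\ell(f)}{\ell}.
$$

\begin{prop}\label{pr:var}
Let $F\in L^2(\pi)$ satisfy \eqref{eq:F}. Then for all $n\ge1$,
\begin{enumerate}
\item[(a)] $\|S_k(\bar f)\|_2\le CJ_2(n)$ whenever $k\le n$ and $|f|\le F$;
\item[(b)] $J_2(n)^2\le Cn(v(n)+1)$.
\end{enumerate}
\end{prop}

We need some preparation. Fix $n$ and let $\lambda=e^{-1/n}$, $N=N_n$, and
$\mu=\E N=(1-\lambda)^{-1}\in[n,2n]$. For nonnegative $\varphi,\psi\in L^2(\pi)$ define
$$
u_A^\psi(x)=\E_x\sum_{i<\tau_A}\lambda^i\psi(X_i),\qquad
Q_A(\varphi,\psi)=\pi(\varphi u_A^\psi),\qquad
Q(\varphi,\psi)=\sup_{A\in\cA}Q_A(\varphi,\psi)<\infty.
$$
The times $i$ and $i+d$ lie in one block of ${\cal I}_A(N)$ exactly when $N>i+d$ and
$X_{i+1},\ldots,X_{i+d}\notin A$. Hence
$$
\E\sum_{I\in{\cal I}_A(N)}\xi_\varphi(I)\xi_\psi(I)
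=\mu\big(Q_A(\varphi,\psi)+Q_A(\psi,\varphi)-\pi(\varphi\psi)\big),
$$
where $Q_A(\psi,\varphi)\ge\pi(\varphi\psi)$. This identity has two consequences:
\begin{equation}\label{eq:Q}
Q(\varphi,\psi)\le2\sqrt{Q(\varphi,\varphi)Q(\psi,\psi)},\qquad nQ(F,F)\simeq J_2(n)^2.
\end{equation}
The first is the Cauchy--Schwarz inequality. For the second, \eqref{eq:Jscale} and
\eqref{eq:geom} give $\mu Q(F,F)\le9J_2(n)^2$, while $\P(N\ge n)\ge1/e$ gives
$J_2(n)^2\le2e\mu Q(F,F)$.

For $\varphi\in L^2(\pi)$ let $g=G\varphi=\sum_{i\ge0}\lambda^iP^i\varphi$, and let $m$ be a
median of $g$ under $\pi$. Then $|m|\le2\|g\|_1\le2\mu\|\varphi\|_1$. Since
$g-m=G(\varphi-m/\mu)$, the strong Markov property gives, for any set $A$,
\begin{equation}\label{eq:stop}
g(x)-m=\E_x\sum_{i<\tau_A}\lambda^i\big(\varphi(X_i)-m/\mu\big)
+\E_x\lambda^{\tau_A}\big(g(X_{\tau_A})-m\big)1_{\{\tau_A<\infty\}}.
\end{equation}
The last term is nonpositive if $A\subset A_-:=\{g\le m\}$, and nonnegative if
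$A\subset A_+:=\{g\ge m\}$.

\begin{proof}[Proof of Proposition \ref{pr:var}]
(a) Let first $\varphi\in L^2(\pi)$ be any centered function. From $\varphi=g-\lambda Pg$ we get
$$
S_k(\varphi)=\sum_{i=1}^k\big(g(X_i)-Pg(X_{i-1})\big)+g(X_0)-g(X_k)+\mu^{-1}S_k(Pg).
$$
The first sum is a martingale whose increments have variance $\|g\|_2^2-\|Pg\|_2^2$. The
inequality $\pi(\varphi g)\ge\|g\|_2(\|g\|_2-\lambda\|Pg\|_2)$ shows that this variance is at
most $2\pi(\varphi g)$, and also that $\|g\|_2^2\le\mu\pi(\varphi g)$. Therefore
\begin{equation}\label{eq:KV}
\|S_k(\varphi)\|_2^2\le Cn\,\pi(\varphi G\varphi),\qquad k\le n.
\end{equation}
Now let $\varphi=\bar f$ with $|f|\le F$. Then $|\varphi|\le3F$, $\|\varphi\|_1\le4$ and
$|\varphi-m/\mu|\le11F$. By \eqref{eq:stop},
\begin{equation}\label{eq:median}
|g-m|\le11\big(u^F_{A_-}+u^F_{A_+}\big).
\end{equation}
Thus $\pi(\varphi g)=\pi(\varphi(g-m))\le66\,Q(F,F)$, and (a) follows from \eqref{eq:Q} and
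\eqref{eq:KV}.

\smallskip
(b) Write $v=v(n)$. We first show that whenever $0\le\varphi\le F$ and $\pi(B)\le1/4$,
\begin{equation}\label{eq:key}
Q_{B^c}(\varphi,\varphi)\le5v+\pi\varphi\,\big(2Q(\varphi,1)+Q(1,\varphi)\big).
\end{equation}
Here $g=G\varphi\ge0$, so $0\le m/\mu\le2\pi\varphi$. The set $A'=A_+\setminus B$ belongs to
$\cA$, and $\tau_{A'}\ge\tau_{B^c}$. Applying \eqref{eq:stop} to $A'$ and to $A_-$ we get
$$
u^\varphi_{B^c}-2(\pi\varphi)\,u^1_{A'}\le g-m\le u^\varphi_{A_-}.
$$
Hence
$$
\Cov_\pi(\varphi,g)=\pi(\varphi(g-m))-\pi\varphi\cdot\pi(g-m)
\ge Q_{B^c}(\varphi,\varphi)-\pi\varphi\,\big(2Q(\varphi,1)+Q(1,\varphi)\big).
$$
On the other hand, $\mu(2\Cov_\pi(\varphi,g)-\Var_\pi\varphi)=\E S_N(\bar\varphi)^2\le9nv$ by
\eqref{eq:geom}, and $\Var_\pi\varphi\le v$. So $\Cov_\pi(\varphi,g)\le5v$, which proves
\eqref{eq:key}.

We will apply \eqref{eq:key} to level sets. By the strong Markov property at $\tau_{B^c}$,
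\begin{equation}\label{eq:level}
u_A^\psi\le u_{B^c}^\psi+L\qquad\mbox{if }B=\{u_A^\psi>L\},\ L\ge0.
\end{equation}

Consider first $h=Q(1,1)\in[1,2n]$. Choose $A\in\cA$ so that $u=u_A^1$ has $\pi u\ge h/2$. Let
$B=\{u>48h\}$ and $\varphi=1_B$. Then $\pi(B)\le1/48$, and $u^1_{B^c}=u^\varphi_{B^c}$ on $B$.
By \eqref{eq:level} and \eqref{eq:key},
$$
\pi(u-48h)_+\le Q_{B^c}(\varphi,\varphi)\le5v+h/16.
$$
Let $j=\lceil h/8\rceil\le n$. Chebyshev's inequality for $S_j(1_A)$ gives
$\P(\tau_A>j)\le16v/j$. By the Markov property at time $j$ and stationarity,
$$
\frac h2\le j+\E\,u(X_j)1_{\{\tau_A>j\}}\le j+48h\,\P(\tau_A>j)+\pi(u-48h)_+
\le\frac{3h}{16}+1+Cv.
$$
Therefore $h\le C(v+1)$.

Finally let $q=Q(F,F)$ and $w=2\sqrt{qh}$. By \eqref{eq:Q}, both $Q(1,F)$ and $Q(F,1)$ are at
most $w$. Choose $A\in\cA$ with $\pi(Fu_A^F)\ge q/2$ and let $B=\{u_A^F>4w\}$. Then
$\pi(B)\le1/4$. By \eqref{eq:level}, and \eqref{eq:key} with $\varphi=F$,
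$$
q/2\le Q_{B^c}(F,F)+8w\le5v+14w=5v+28\sqrt{qh}.
$$
It follows that $q\le C(v+h)\le C(v+1)$, and \eqref{eq:Q} gives (b).
\end{proof}

\subsection{Higher moments}

The next proposition is the main part of the lower bound. The idea is to isolate the states from
which a heavy excursion is likely. They carry so little mass that their total contribution is
controlled by a single additive functional. The contribution of the other states to an excursion
has geometric tails.

\begin{prop}\label{pr:lower}
Assume \eqref{eq:F}, and let $1/4\le\pi(D)\le3/4$ for some set $D$. Then $J_s(n)\le CM_s(n)$ for
all $s\ge2$ and $n\ge1$.
\end{prop}

\begin{proof}
We may assume that $M=M_s(n)$ is finite, so that $F\in L^s(\pi)$. The function $1_D$ shows that
$v(n)\ge3/16$ and $M\ge\sqrt3/4$. Taking $k=\lfloor n/\ell\rfloor\ge n/(2\ell)$ runs of length
$\ell$, we see that $nv(n)\le2M^2$. Hence by Proposition \ref{pr:var}(b),
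\begin{equation}\label{eq:J2}
J_2(n)\le CM.
\end{equation}
For independent centered variables, symmetrization gives
$\sum_j\E|\xi_j|^s\le2^s\E|\sum_j\xi_j|^s$. With the same $k$ this yields
\begin{equation}\label{eq:short}
\E|S_\ell(\bar f)|^s\le\frac\ell n(3M)^s\qquad\mbox{for }\ell\le n,\ |f|\le F.
\end{equation}

From now on $\ell=\lceil50M\rceil$ and $z=8\ell$, so that $M\le z\le CM$. If $\ell>n$, then
$n<50M$ and $J_s(n)\le\|S_n(F)\|_s\le M+2n\le CM$. So let $\ell\le n$, and fix $A\in\cA$.

\smallskip\noindent{\it Step 1.} We estimate $\omega=\E F(X_0)1_{\{\Sigma_A>z\}}$. If
$\Sigma_A\circ\theta_i>z$ for some $i<\ell$, then either $S_{2\ell}(F)>z$, or none of
$X_\ell,\ldots,X_{2\ell-1}$ is in $A$. By stationarity,
$$
\ell\omega=\E\sum_{i<\ell}F(X_i)1_{\{\Sigma_A\circ\theta_i>z\}}
\le\E S_{2\ell}(F)1_{\{S_{2\ell}(F)>z\}}+z\,\P\big(|S_\ell(\overline{1_A})|\ge\ell/4\big).
$$
On the event $\{S_{2\ell}(F)>z\}$ we have $S_{2\ell}(F)\le2S_{2\ell}(\bar F)$, because
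$\pi F\le2$. So the first term is at most $z(4/z)^s\E|S_\ell(\bar F)|^s$. By \eqref{eq:short},
each of the two terms is at most $z(\ell/n)(12M/\ell)^s$. Since $\ell\ge50M$ and $s\ge2$,
\begin{equation}\label{eq:omega}
n\omega\le2z(6/25)^s\le ze^{-s}.
\end{equation}

\smallskip\noindent{\it Step 2.} Let $B=\{x:\P_x(\Sigma_A>z)>e^{-s}\}$. By \eqref{eq:omega},
$n\pi(F1_B)\le ne^s\omega\le z$. Therefore
\begin{equation}\label{eq:inB}
\Big(\E\sum_{I\in{\cal I}_A(n)}\xi_{F1_B}(I)^s\Big)^{1/s}\le\|S_n(F1_B)\|_s\le M+z.
\end{equation}

\smallskip\noindent{\it Step 3.} Let $\varphi=F1_{B^c}$ and
$\Sigma'=\sum_{i<\tau_A}\varphi(X_i)$. Since $\Sigma_A\ge F(X_0)$, every $x$ with $F(x)>z$ is in
$B$, so $\varphi\le z$. Stopping at the first time $i\ge0$ with $X_i\notin B$ shows that
$\P_x(\Sigma'>z)\le e^{-s}$ for every $x$.

For $y\ge0$ let $\kappa$ be the first $k$ with $S_k(\varphi)>y$, so that
$S_\kappa(\varphi)\le y+z$. If $\Sigma'>y+2z$, then $\kappa<\tau_A$ and
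$\Sigma'\circ\theta_\kappa>z$. Moreover, $\kappa<\tau_A$ implies $\Sigma'>y$. Thus
$\P_x(\Sigma'>y+2z)\le e^{-s}\P_x(\Sigma'>y)$, and by induction
$$
\P_x\big(\Sigma'>(2j+1)z\big)\le e^{-sj}\,\P_x(\Sigma_A>z),\qquad j\ge0.
$$
Using \eqref{eq:omega} and $\sum_{j\ge0}(2j+3)e^{-j}\le7$, we obtain
$$
n\,\E F(X_0)(\Sigma')^{s-1}1_{\{\Sigma'>z\}}
\le n\omega z^{s-1}\sum_{j\ge0}\big((2j+3)e^{-j}\big)^s\le(3z)^s.
$$
Now apply \eqref{eq:Jup}, distinguishing the cases $\Sigma'\le z$ and $\Sigma'>z$. By
\eqref{eq:Jlow} with the exponent $2$ and by \eqref{eq:J2},
$$
\E\sum_{I\in{\cal I}_A(n)}\xi_\varphi(I)^s
\le s\big(z^{s-2}\,n\E F(X_0)\Sigma_{A,n}+(3z)^s\big)\le s\big(Cz^s+(3z)^s\big)\le(Cz)^s.
$$
Since $F=F1_B+\varphi$, this bound, \eqref{eq:inB} and Minkowski's inequality give
$J_s(n)\le Cz\le CM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
In the upper bounds we may assume that $\Lambda_p(n)<\infty$, so that $F\in L^p(\pi)$.

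Apply Theorem \ref{thm:HJ} to $\bar f$ with $\delta=1/2$. Since $|\bar f|\le3F$, we have
$O_A(\ell)\le3\max_{I\in{\cal I}_A(\ell)}\xi_F(I)$, and hence $K_s\le3J_s$. The term
$p\Delta(\lfloor n/p\rfloor)$ vanishes for $p>n$. For $p\le n$, Proposition \ref{pr:var}(a)
bounds it by $CpJ_2(\lfloor2n/p\rfloor)\le C\Lambda_p(n)$. This proves $R_p(n)\le C\Lambda_p(n)$.

Next let $k\ell\le n$. We use symmetrization, formula \eqref{eq:Latala}, and the bound
$R_s(\ell)\le C\Lambda_s(\ell)$ just proved. They give
$$
\Big\|\sum_{j=1}^kS_\ell^{(j)}(\bar f)\Big\|_p
\le C\sup_{s,u}\ \frac pu\Big(\frac kp\Big)^{1/s}J_u(\lfloor\ell u/s\rfloor),
$$
where $\max(2,p/k)\le s\le p$ and $\max(2,s/\ell)\le u\le s$. In particular
$\max(2,p/n)\le u\le p$. Put $q=\lfloor ks/p\rfloor\ge1$. Then $k/p\le2q/s\le q$, so
$(k/p)^{1/s}\le q^{1/u}$. Also $q\lfloor\ell u/s\rfloor\le\lfloor nu/p\rfloor$. By
\eqref{eq:Jscale}, the expression under the supremum is at most
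$(p/u)J_u(\lfloor nu/p\rfloor)$. Thus $M_p(n)\le C\Lambda_p(n)$.

For the lower bound, let $W_1,\ldots,W_k$ be i.i.d.\ centered variables, and let
$\tilde W_j=W_j-W_j'$ be their symmetrizations. On the event that all $\tilde W_j$ are positive,
the inequality between the arithmetic and geometric means applies to them. Hence
$$
\E\Big|\sum_j\tilde W_j\Big|^{ks}\ge k^{ks}\,\E\prod_j(\tilde W_j)_+^s
=k^{ks}\Big(\frac12\E|\tilde W_1|^s\Big)^k,
$$
and so $\|\sum_jW_j\|_{ks}\ge\frac k4\|W_1\|_s$. Taking for $W_1$ the sums which appear in the
definition of $M_s(\ell)$, we get $M_{ks}(k\ell)\ge\frac k4M_s(\ell)$. Now let
$\max(2,p/n)\le s\le p$, $k=\lfloor p/s\rfloor$ and $\ell=\lfloor ns/p\rfloor$. Then $ks\le p$
and $k\ell\le n$, so by Proposition \ref{pr:lower},
$$
\frac psJ_s(\ell)\le CkM_s(\ell)\le CM_{ks}(k\ell)\le CM_p(n).\qedhere
$$
\end{proof}

If the dependence on $p$ is not important, we obtain a two-sided version of Rosenthal's
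inequality.

\begin{coro}\label{co:MZ}
Assume \eqref{eq:F}, let $1/4\le\pi(D)\le3/4$ for some set $D$, and let $p\ge2$. Then
$$
C^{-1}\big(J_2(n)+J_p(n)\big)\le M_p(n)\le Cp\big(J_2(n)+J_p(n)\big).
$$
Moreover, $R_p(n)=O(\sqrt n)$ if and only if $J_2(n)+J_p(n)=O(\sqrt n)$. For $F\equiv1$ and
$p>2$ this happens if and only if $\sup_{A\in\cA}\P(\tau_A>n)=O(n^{-p/2})$.
\end{coro}

\begin{proof}
The lower bound follows from Proposition \ref{pr:lower}. By H\"older's inequality
$J_s\le\max(J_2,J_p)$ for $2\le s\le p$, so $\Lambda_p(n)\le p(J_2(n)+J_p(n))$. This gives the
upper bound, for $R_p(n)$ as well as for $M_p(n)$. Conversely, $R_p(n)=O(\sqrt n)$ implies
$M_p(n)=O(\sqrt n)$ by the Marcinkiewicz--Zygmund inequality for the independent runs.

For $F\equiv1$, Lemma \ref{le:blocks} shows that $J_p(n)=O(\sqrt n)$ means
$\sup_{A\in\cA}\E(\tau_A\wedge n)^{p-1}=O(n^{p/2-1})$. For $p>2$ this is equivalent to the stated
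tail bound. That bound also implies $\sup_{A\in\cA}\E\tau_A<\infty$, and so $J_2(n)=O(\sqrt n)$.
\end{proof}

As in the regeneration method, a change of the initial law costs one excursion.

\begin{prop}\label{pr:start}
Assume \eqref{eq:F}. For every initial law $\nu$, every $|f|\le F$ and $p\ge1$,
$$
\|S_n^*(\bar f)\|_{L^p(\P_\nu)}\le2\|S_n^*(\bar f)\|_p+3\sup_{A\in\cA}\|\Sigma_A\|_{L^p(\P_\nu)}.
$$
\end{prop}

\begin{proof}
Assume that the right-hand side is finite. The set $A=\{x:\E_x(S_n^*)^p\le2\E(S_n^*)^p\}$ is in
$\cA$, and $S_n^*\le3\Sigma_A+S_n^*\circ\theta_{\tau_A}$. It remains to use the strong Markov
property.
\end{proof}

\subsection{Exponential inequalities}

We will use the following bound on the quantities $K_s$ of Section \ref{s:tool}. Suppose that
$|f|\le3F$, and that $\|\Sigma_A\|_{\psi_\alpha}\le c_0$ whenever $\pi(A)\ge1-\delta$. We have
$O_A(\ell)\le3\max_{i<\ell}\Sigma_A\circ\theta_i$. Estimating this maximum in $L^q$ with
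$q=s+\log\ell$, we get
\begin{equation}\label{eq:K}
K_s(\ell)\le C_\alpha c_0\,(s+\log\ell)^{1/\alpha}.
\end{equation}

The uniformity in Theorem \ref{thm:B} comes from the next lemma.

\begin{lema}\label{le:unif}
Assume condition (i) of Theorem \ref{thm:B}. Then
\begin{enumerate}
\item[(a)] there are $\delta\in(0,1/2]$ and $c_0<\infty$ such that
$\|\Sigma_A\|_{\psi_\alpha}\le c_0$ whenever $\pi(A)\ge1-\delta$;
\item[(b)] $n^{-1}\sup_{|f|\le1}\E|S_n(\bar f)|\to0$ as $n\to\infty$.
\end{enumerate}
\end{lema}

\begin{proof}
If (a) fails, then for every $j\ge1$ there is $A_j$ with $\pi(A_j)\ge1-2^{-j-1}$ and
$\|\Sigma_{A_j}\|_{\psi_\alpha}>j$. The set $A=\bigcap_jA_j$ has measure at least $1/2$, and
$\Sigma_A\ge\Sigma_{A_j}$ for all $j$. This contradicts (i).

Suppose that (b) fails along a sequence $n_j\to\infty$, with functions $f_j$. In the notation of
Section \ref{ss:var} with $n=n_j$, put $g_j=\mu^{-1}G\bar f_j$. Then $|g_j|\le2$, $\pi g_j=0$
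and $|g_j-Pg_j|\le4/n_j$. Hence
$$
\E(g_j(X_0)-g_j(X_1))^2=2\pi\big(g_j(g_j-Pg_j)\big)\to0.
$$
By \eqref{eq:KV}, the norms $\|g_j\|_1$ are bounded away from zero. Let
$\Phi(D)=\P(X_0\in D,X_1\notin D)$, and let $m_j$ be a median of $g_j$. We have
\begin{gather*}
\int_{-2}^2\Phi(\{g_j>y\})\,dy=\E(g_j(X_0)-g_j(X_1))_+\to0,\\
\int_{-2}^2\min\{\pi(g_j>y),\pi(g_j\le y)\}\,dy=\|g_j-m_j\|_1\ge\frac12\|g_j\|_1.
\end{gather*}
So we can choose level sets $D_j$ such that $\Phi(D_j)\to0$ and $\pi(D_j)$ stays away from $0$
and $1$.

Passing to a subsequence, let $1_{D_j}\to u$ weakly in $L^2(\pi)$. Since
$\|P1_{D_j}-1_{D_j}\|_1=2\Phi(D_j)$, we have $Pu=u$, and so $u(X_1)=u(X_0)$ almost surely. By (i)
every set of positive measure is almost surely reached. Hence $u$ equals a constant
$\vartheta\in(0,1)$. In other words, $\pi(D\cap D_j)\to\vartheta\pi(D)$ for every fixed set $D$.

Fix an integer $q$ with $\vartheta^q<\delta$. Intersecting $q$ of the sets $D_j$, with indices
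chosen successively and large enough, we obtain sets $D$ with $\vartheta^q/2\le\pi(D)\le\delta$.
Since $\Phi(D'\cap D'')\le\Phi(D')+\Phi(D'')$, we can also make $\Phi(D)$ arbitrarily small. But
$\P(\tau_{D^c}>L)\ge\pi(D)-L\Phi(D)$ for every positive integer $L$. Thus
$$
\sup_{\pi(A)\ge1-\delta}\P(\tau_A>L)\ge\vartheta^q/2\qquad\mbox{for all }L.
$$
As $\tau_A\le\Sigma_A$, this contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
The implication (iv)$\Rightarrow$(ii) is immediate. For any set $A$,
$$
\P(\Sigma_A>3n)\le\P(\tau_A>n)+\P(S_n(F)>3n)
\le\P\big(|S_n(\overline{1_A})|\ge n\pi(A)\big)+\P\big(S_n(\bar F)\ge n\big).
$$
This proves (ii)$\Rightarrow$(i). It also shows that \eqref{eq:GW} implies
$\cc\le C_\alpha(1+a+b)$.

\smallskip\noindent(i)$\Rightarrow$(iii). Take $\delta$ and $c_0$ from Lemma \ref{le:unif}. Let
$A\in\cA$, $p\ge2$, $L\ge1$ and $n=\lceil Lp^{1/\alpha}\rceil$, so that $n/p\ge L$. We apply
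Theorem \ref{thm:HJ} with this $\delta$ to the functions $\overline{1_A}$ and $F$. For both of
them and for $2\le s\le p$, \eqref{eq:K} gives
$$
\frac psK_s(\lfloor ns/p\rfloor)
\le C_\alpha c_0\Big(p^{1/\alpha}+\frac ps\log^{1/\alpha}\frac{ns}p\Big)
\le C_\alpha c_0\,n\Big(\frac1L+\sup_{y\ge L}\frac{\log^{1/\alpha}y}{y}\Big).
$$
For $F$ we have $p\Delta(\lfloor n/p\rfloor)\le2n$. For $\overline{1_A}$, Lemma \ref{le:unif}(b)
shows that $p\Delta(\lfloor n/p\rfloor)/n\to0$ as $L\to\infty$, uniformly in $A$ and $p$. We can
therefore fix $L$ and $L'$, independent of $A$ and $p$, such that
$$
\|S_n(\overline{1_A})\|_p\le\frac n{4e},\qquad\|S_n(F)\|_p\le L'n.
$$
By Markov's inequality, $\P(\tau_A>n)\le e^{-p}$ and $\P(S_n(F)>eL'n)\le e^{-p}$. Hence
$\P(\Sigma_A>2eLL'p^{1/\alpha})\le2e^{-p}$ for all $p\ge2$ and $A\in\cA$, which gives (iii).

\smallskip\noindent(iii)$\Rightarrow$(iv). Note that $F\in L^2(\pi)$, because
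$F(X_0)\le\Sigma_A$. By \eqref{eq:Jup} and the Cauchy--Schwarz inequality,
$J_s(\ell)^s\le s\ell\|F\|_2(C_\alpha\cc s^{1/\alpha})^{s-1}$. With $y=n\|F\|_2/(p\cc)$ this
gives
$$
\frac psJ_s(\lfloor ns/p\rfloor)\le C_\alpha\cc\,p\,s^{1/\alpha-1}y^{1/s}.
$$
If $y\le e^s$, then $ps^{1/\alpha-1}y^{1/s}\le ep^{1/\alpha}$. If $y>e^s$, then
$s^{1/\alpha-1}y^{1/s}\le C_\alpha\sqrt y$. This is clear for $s\le4$, and for $s>4$ the left-hand
side is at most $y^{1/4}\log^{1/\alpha-1}y$. By Theorem \ref{thm:A},
$$
R_p(n)\le C_\alpha\big(\sqrt{pn\cc\|F\|_2}+\cc\,p^{1/\alpha}\big),\qquad p\ge2.
$$
Since $\P(Y>e\|Y\|_p)\le e^{-p}$, we obtain \eqref{eq:GW} with the stated values of $a$ and $b$.
The factor $e^2$ covers the case in which the minimum in \eqref{eq:GW} is less than $2$.

\smallskip
It remains to derive \eqref{eq:Bern} from (iii). Fix $|f|\le F$ and let $n\to\infty$ in the
construction of Section \ref{ss:var}, with $\varphi=\bar f$. By \eqref{eq:median}, the functions
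$g-m$ are bounded in $L^2(\pi)$ by $C_\alpha\cc$. They satisfy
$(g-m)-\lambda P(g-m)=\bar f-m/\mu$, where $|m/\mu|\le8$. Thus a weak limit point $\hat f$ has
$\|\hat f\|_2\le C_\alpha\cc$, and $\hat f-P\hat f-\bar f$ is constant. Integration shows that the
constant is zero. Consequently
$$
S_k(\bar f)=\sum_{i=1}^k\big(\hat f(X_i)-P\hat f(X_{i-1})\big)+\hat f(X_0)-\hat f(X_k).
$$
It follows that $\sigma^2(f)$ exists, that it equals the variance of one martingale increment,
and that $\E|S_k(\bar f)|\le\sigma(f)\sqrt k+C_\alpha\cc$. Theorem \ref{thm:HJ} with $\delta=1/2$
and the bound \eqref{eq:K} now give
$$
\|S_n^*(\bar f)\|_p\le C\sigma(f)\sqrt{pn}+C_\alpha\cc\big(p\log^{1/\alpha}(en)+p^{1/\alpha}\big),
\qquad p\ge2,
$$
and \eqref{eq:Bern} follows by Markov's inequality as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} R. Adamczak, A tail inequality for suprema of unbounded empirical processes with
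applications to Markov chains, {\it Electron. J. Probab.} 13 (2008), 1000--1034.

\bibitem{AB} R. Adamczak, W. Bednorz, Exponential concentration inequalities for additive
functionals of Markov chains, {\it ESAIM Probab. Stat.} 19 (2015); arXiv:1201.3569.

\bibitem{Al} D. Aldous, Some inequalities for reversible Markov chains, {\it J. London Math.
Soc.} 25 (1982).

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power, A. Q. Wang, Comparison of Markov chains via weak
Poincar\'e inequalities with application to pseudo-marginal MCMC, {\it Ann. Statist.} 50 (2022).

\bibitem{CGZ} P. Cattiaux, A. Guillin, P.-A. Zitt, Poincar\'e inequalities and hitting times,
{\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{Ch} S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.

\bibitem{DG} J. Dedecker, S. Gou\"ezel, Subgaussian concentration inequalities for geometrically
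ergodic Markov chains, {\it Electron. Commun. Probab.} 20 (2015); arXiv:1412.1794.

\bibitem{DMNSS} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, M. Sheshukova, Rosenthal-type
inequalities for linear statistics of Markov chains, arXiv:2303.05838.

\bibitem{HJ} J. Hoffmann-J{\o}rgensen, Sums of independent Banach space valued random variables,
{\it Studia Math.} 52 (1974).

\bibitem{HL} D. Huang, X. Li, Bernstein-type inequalities for Markov chains and Markov processes:
a simple and robust proof, arXiv:2408.04930.

\bibitem{JS} V. F. R. Jones, K. Schmidt, Asymptotically invariant sequences and approximate
finiteness, {\it Amer. J. Math.} 109 (1987).

\bibitem{KV} C. Kipnis, S. R. S. Varadhan, Central limit theorem for additive functionals of
reversible Markov processes and applications to simple exclusions, {\it Comm. Math. Phys.} 104
(1986).

\bibitem{KM} I. Kontoyiannis, S. P. Meyn, Geometric ergodicity and the spectral gap of
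non-reversible Markov chains, {\it Probab. Theory Related Fields} 154 (2012).

\bibitem{La} R. Lata{\l}a, Estimation of moments of sums of independent real random variables,
{\it Ann. Probab.} 25 (1997), 1502--1513.

\bibitem{Le} M. Lema\'nczyk, General Bernstein-like inequality for additive functionals of Markov
chains, {\it J. Theoret. Probab.} 34 (2021); arXiv:1811.09870.

\bibitem{Lez} P. Lezaud, Chernoff-type bound for finite Markov chains, {\it Ann. Appl. Probab.} 8
(1998), 849--867.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio, A Bernstein type inequality and moderate
deviations for weakly dependent sequences, {\it Probab. Theory Related Fields} 151 (2011).

\bibitem{MT} S. P. Meyn, R. L. Tweedie, {\it Markov Chains and Stochastic Stability}, Springer,
1993.

\bibitem{Ol} R. I. Oliveira, Mixing and hitting times for finite Markov chains, {\it Electron. J.
Probab.} 17 (2012).

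\bibitem{Pa} D. Paulin, Concentration inequalities for Markov chains by Marton couplings and
spectral methods, {\it Electron. J. Probab.} 20 (2015).

\bibitem{PS} Y. Peres, P. Sousi, Mixing times are hitting times of large sets, {\it J. Theoret.
Probab.} 28 (2015).

\bibitem{Rio} E. Rio, {\it Asymptotic Theory of Weakly Dependent Random Processes}, Springer,
2017.

\end{thebibliography}
\end{document}
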